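# Width of Points in XOR Streams: A Superpolylogarithmic Lower Bound in Three Dimensions

Claude

*Autonomous unpublished manuscript*

Andoni and Nguyễn approximate the width of a set of points in $[\Delta]^d$, for fixed $d$, in polylogarithmic space under insertions and deletions. Their algorithm must be told which updates are deletions, and the number of its counters depends on a bound on the number of points. We show that for $d=3$ neither requirement can be removed while keeping the size polylogarithmic in $\Delta$.

If an update only names a point whose membership flips (an XOR stream), then any randomized constant-factor approximation of the width in $[\Delta]^3$ needs $2^{\Omega(\log^{1/3}\Delta)}$ bits, even on streams of length polynomial in $\Delta$. With signed updates, $O(\log^5\Delta)$ bits suffice. The same lower bound holds for the number of counters in an integer linear sketch that works for all multiplicities. It also holds for insertion-only algorithms whose state depends only on the set of points seen.

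For the last model, three is the smallest hard dimension: in the plane we construct such a summary with $O(\epsilon^{-1}\log^3\Delta)$ bits and approximation $1+\epsilon$.

Categories and Subject Descriptors: F.2.2 [**Nonnumerical Algorithms and Problems**]: Geometrical problems and computations

General Terms: Algorithms, Theory

Additional Key Words and Phrases: width, streaming, lower bounds, linear sketches, Radon transform

## 1. INTRODUCTION

The width of a point set is the thickness of the thinnest slab that contains it. In fixed dimension, coresets approximate the width of an insertion-only stream using a constant number of points [Agarwal et al. 2004; Chan 2006]. Deletions were first handled by [Andoni and Nguyễn 2012], who store the moments of the point set up to degree $O(\log n)$, where $n$ bounds the number of points. For a constant-factor approximation on subsets of $[\Delta]^3$, their sketch has $O(\log^5\Delta)$ bits. This "polynomial method" was later extended to $\epsilon$-kernels [Chan 2016].

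The polynomial method depends on counting in a way that other tools for dynamic geometric streams do not. Sampling from the support [Frahling et al. 2005], for example, can be done with a number of counters that does not depend on the multiplicities. It can also be done with parities alone. It therefore works in *XOR streams* [Kannan et al. 2018; Hosseini et al. 2019], where an insertion looks the same as a deletion. The moment sketch has neither property. It detects a far point because that point outweighs all the near points together, and this fails when the near points are heavy or the sums are taken modulo two.

The width itself depends only on the support, so one may hope that a better sketch avoids these limitations. A related question arises without deletions. Coresets tolerate repeated points but depend on the order of arrival, while moments ignore the order but are changed by repetitions. Aggregation over networks with redundant paths calls for summaries that ignore both [Nath et al. 2004]. The mergeable $\epsilon$-kernels of [Agarwal et al. 2013] assume a common reference frame in which the point sets are fat.

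We know of no earlier superpolylogarithmic lower bound for constant-factor approximation of the width in fixed dimension, in any of these models. The lower bounds for extent problems in [Agarwal and Sharathkumar 2015; Woodruff and Yasuda 2022] need growing dimension. The closest work concerns the diameter under deletions, which needs polynomial space in general metrics [Khanna et al. 2025] and in Euclidean spaces of growing dimension [Padaki et al. 2026; Giliberti and Hajiaghayi 2026]. In fixed dimension the diameter is easy, since a constant number of directions approximate it.

Here we prove a lower bound of $2^{\Omega(\log^{1/3}\Delta)}$ in $[\Delta]^3$ for XOR streams, for integer linear sketches that allow all multiplicities, and for summaries that ignore order and repetitions. We also show that summaries of the last kind have polylogarithmic size in the plane. Our lower bound is subpolynomial in $\Delta$, and we do not know whether it is tight. The first two models remain open in the plane.

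### 1.1. Techniques

In each model, a small sketch assigns to every slab a *closure*, consisting of the points that can hide behind the points of the slab. We say that the slab *rejects* all other points. A small sketch cannot have many slabs and points that reject each other in the pattern of an identity matrix. We find such a pattern whenever slabs often reject points that lie well outside them.

Suppose first that rejection begins abruptly at one height above the slab. We then take planes tangent to a parabolic cylinder, and place one point just above that height over each line of tangency. Each plane rejects its own point and sees all the others lower down.

The difficulty is that rejection may begin gradually. Our main lemma halves the length of the transition by discarding some points and planes and zooming in. We first work on a vertical wall, with planes whose traces on the wall are parallel. There, the planes that reject few points can reject only a few points in total, since otherwise an identity matrix appears. This tells us what to discard, but the answer depends on the wall. We therefore average over the direction of the wall. The Radon transform is smoothing, so after zooming in, the averaged decision about a point hardly depends on the plane, and vice versa. This step needs the third dimension.

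To find an identity matrix of size $m$ we halve $O(\log m)$ times. Each halving uses $O(\log^2m)$ bits of the coordinates, which gives the exponent $1/3$.

The smoothing property is classical [Natterer 1986]. Comparing planes along common lines is reminiscent of the low-degree test of [Raz and Safra 1997], and zooming in on approximate incidences is central to [Cohen et al. 2025]. The reductions from our first two models to closures adapt arguments of [Hosseini et al. 2019] and [Khanna et al. 2025], respectively. Our contribution is the geometric theorem to which they reduce.

### 1.2. Preliminaries

We write $[\Delta]=\{1,\dots,\Delta\}$, and logarithms are to base two. For a unit vector $u$, let $W_u(S)=\max_{p,q\in S}u\cdot(p-q)$. The *width* is $W(S)=\min_uW_u(S)$. An $\alpha$-approximation is a number in $[W(S),\alpha W(S)]$. Algorithms must succeed with probability $2/3$ on each input. We charge only for the memory kept between updates, and random bits are free.

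*Definition 1.1.* We consider three models.

- In an *XOR stream*, $S$ starts empty and each update flips the membership of one point.
- An *integer linear sketch with $k$ counters* is a random matrix $\Phi\in\mathbb Z^{k\times[\Delta]^d}$, with no bound on its entries. The answer for a multiset with multiplicity vector $f$ is computed from $\Phi$ and $\Phi f$.
- A *duplicate-insensitive summary* is an insertion-only algorithm whose state, for every choice of its random bits, depends only on the set of points inserted.

*Definition 1.2.* The *breadth* of a family $\mathcal F$ of sets is the largest $k$ for which there are points $p_1,\dots,p_k$ and sets $F_1,\dots,F_k\in\mathcal F$ such that $p_j\notin F_i$ exactly when $i=j$.

For example, let $\phi$ map points to a $k$-dimensional vector space. The preimages of subspaces form a family of breadth at most $k$, because the vectors $\phi(p_j)$ in the definition must be linearly independent.

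Let $Q=[0,1)^2$. Throughout, $e$ is a unit vector in the plane, $v$ is its rotation by a right angle, and $\mathbb E_e$ is the uniform average over $e$. The Radon transform of $f$ is $\mathcal R_ef(\xi)=\int f(\xi e+sv)\,ds$. When $1/\lambda$ is an integer, the *$\lambda$-cells* are the squares of side $\lambda$ that tile $Q$. All sets and functions below are Borel.

LEMMA 1.3. *(a) Let $f:\mathbb R^2\to[-1,1]$ vanish outside $Q$, and let $|h(e)|\le\delta$ for all $e$. Then*
$$\mathbb E_e\int|\mathcal R_ef(\xi+h(e))-\mathcal R_ef(\xi)|\,d\xi\le4\sqrt\delta .$$

*(b) Let $\psi(x)=\mathbb E_e\,\tau(e,x\cdot e)$, where $\tau$ has values in $[0,1]$. If $x,x_0$ are independent uniform points of a uniformly random $\lambda$-cell, then $\mathbb E|\psi(x)-\psi(x_0)|\le20\sqrt\lambda$.*

PROOF. (a) The Fourier transform of $\mathcal R_ef$ at $r$ is $\hat f(re)$. We have $|\exp(2\pi irh)-1|^2\le4\pi|rh|$. By Plancherel's theorem and polar coordinates, the mean squared $L^2$ norm of the difference is at most
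$$4\pi\delta\;\mathbb E_e\int_{\mathbb R}|\hat f(re)|^2|r|\,dr=4\delta\|f\|_2^2\le4\delta .$$
The difference is supported on a set of length at most $2\sqrt2$, so Cauchy–Schwarz gives the claim.

(b) Fix $k\in[-\lambda,\lambda]^2$. Let $f$ be the sign of $\psi(x+k)-\psi(x)$ on $Q$, and zero elsewhere. By (a),
$$\int_Q|\psi(x+k)-\psi(x)|\,dx=\mathbb E_e\int\tau(e,\xi)\big(\mathcal R_ef(\xi-k\cdot e)-\mathcal R_ef(\xi)\big)\,d\xi\le5\sqrt\lambda .$$
The pair $(x,x_0-x)$ has density at most $\lambda^{-2}$ on $Q\times[-\lambda,\lambda]^2$. Integrating over $k$ finishes the proof. □

## 2. THE BOUNDS

The proof of the lower bounds has two parts:

- Show that a family of small breadth can rarely separate a random thin slab from a point well outside it.
- Extract a family of small breadth from an algorithm in each of the three models.

THEOREM 2.1 (MAIN). *There is a constant $c>0$ such that the following holds for all large $\Delta$. Let $s_\Delta=2^{c\log^{1/3}\Delta}$. To approximate the width in $[\Delta]^3$ within a factor $\alpha\le s_\Delta$,*

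*(a) an algorithm for XOR streams of length at most $4\Delta^6$ needs at least $s_\Delta$ bits;*

*(b) an integer linear sketch that works for all finite multisets needs at least $s_\Delta$ counters;*

*(c) a duplicate-insensitive summary needs at least $s_\Delta$ bits.*

The first part of the proof is the following statement, which occupies Sections 2.1–2.4.

THEOREM 2.2. *There is a constant $C$ such that, for every sufficiently large power of two $m$ and every $\Delta\ge2^{C\log^3m}$, there is a distribution on triples $(T,K,q)$ with the following properties.*

*(i) The sets $T$, $K$ and $\{q\}$ are disjoint subsets of $[\Delta]^3$, with $W(T\cup K)\le4$ and $W(K\cup\{q\})\ge m/9$.*

*(ii) For every family $\mathcal F$ of breadth less than $m$, the probability that some $F\in\mathcal F$ contains $T$ but not $q$ is at most $1/m$.*

We fix the parameters
$$w=1/m,\qquad \nu=m^{-12},\qquad R=m^{14},\qquad \rho=R^{-50\log m}=2^{-700\log^2m}.$$
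Inequalities between them are asserted for sufficiently large $m$. In particular, $\rho$ is smaller than any fixed power of $1/m$, and much larger than $2^{-m}$.

### 2.1. Systems of points and planes

To avoid boundary effects, we let the vertical coordinate range over a circle $\mathbb T=\mathbb R/Y\mathbb Z$, where $Y\ge8$. A *point* is a pair $p=(x,y)\in Q\times\mathbb T$, and a *plane* is a pair $H=(a,b)\in Q\times\mathbb T$. At *scale* $A$, the *height* of $p$ above $H$ is
$$z(p,H)=y-b-A\,a\cdot x ,$$
represented in $[-Y/2,Y/2)$.

*Definition 2.3.* A *system of scale $A$* is a set $B$ of pairs $(p,H)$ with the three properties below. We say that $H$ *rejects* $p$ if $(p,H)\in B$.

- (S1) $B$ is a finite union of products of Borel sets.
- (S2) There are no $p_1,\dots,p_m$ and $H_1,\dots,H_m$ such that $H_i$ rejects $p_j$ exactly when $i=j$.
- (S3) No plane rejects a point whose height above it is in $[-w,0]$.

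We measure pairs by $d\mu=dx\,dy\,da\,db/Y$. Equivalently, $H$ and $x$ are uniformly random and $z$ has Lebesgue measure. The same holds with $p$ and $a$ in place of $H$ and $x$. For $t\le1$, define the *mass*
$$M(t)=\mu\{(p,H)\in B:\ -w\le z(p,H)\le t\}.$$
By (S3), only positive heights contribute. Thus $M(t)=0$ for $t\le0$, and $M(1)\le1$.

Two operations produce new systems. First, we may *discard* a set of points and a set of planes, removing all their pairs from $B$.

Second, we may *zoom* into a pair of $\lambda$-cells $x_*+\lambda Q$ and $a_*+\lambda Q$. This means pulling $B$ back along the maps
$$(x',y')\mapsto\big(x_*+\lambda x',\ y'+A\,a_*\cdot(x_*+\lambda x')\big),\qquad (a',b')\mapsto\big(a_*+\lambda a',\ b'-\lambda A\,a'\cdot x_*\big).$$
The height of the image pair is $y'-b'-\lambda^2A\,a'\cdot x'$, so the result is a system of scale $\lambda^2A$. Its mass is $\lambda^{-4}$ times the part of the old mass that lies in the two cells.

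### 2.2. Sharpening the boundary

The next lemma turns a drop of the mass by a factor $R$ into a drop to almost nothing.

LEMMA 2.4. *Let $t\le1$ and $\omega\ge\nu$. Suppose that a system of scale $A$ has $M(t)\ge\rho$ and $M(t-\omega)\le M(t)/R$. Then there is a system of scale $\rho^{20}A$ whose mass $M'$ satisfies*
$$M'(t)\ge M(t)/R\qquad\text{and}\qquad M'(t-2\omega)\le\rho^3 .$$

PROOF. Let $B_{\rm all}$ and $B_{\rm low}$ consist of the pairs of $B$ with heights in $(0,t]$ and in $(0,t-2\omega]$, respectively. We construct scores $f$ for points and $g$ for planes such that $g\le f$ on $B_{\rm low}$, while $g$ exceeds $f$ on average over $B_{\rm all}$.

*Step 1: one wall.* Fix $e$. The *wall* $\xi$ consists of the points $(\xi e+sv,y)\in Q\times\mathbb T$, with area $ds\,dy$. Let $U(H,\xi)$ be the area of the points of this wall that $H$ rejects at heights in $[-w,t]$. Define $D(H,\xi)$ likewise for heights in $[-w,t-\omega]$. Then $D\le U\le\sqrt2$, and
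$$\mathbb E_H\int U\,d\xi=M(t),\qquad \mathbb E_H\int D\,d\xi=M(t-\omega).$$

We use the $m+2$ thresholds $\kappa\in\{2,1,\frac12,\dots,2^{-m}\}$. Call $H$ *$\kappa$-light* on the wall $\xi$ if $D(H,\xi)\le\kappa$. For a point $p$ of this wall and a number $\sigma$, a *witness* is a $\kappa$-light plane $H=(a,b)$ with $a\cdot v=\sigma$ and $(p,H)\in B_{\rm low}$. Call $p$ *$(\kappa,\sigma)$-covered* if its witnesses have positive measure in the coordinates $(a\cdot e,b)$.

For planes with $a\cdot v=\sigma$, heights on the wall take the form
$$z(p,H)=(y-A\sigma s)-(b+A\xi\,a\cdot e). \tag{1}$$
A *band* is the set of points of the wall for which $y-A\sigma s$ lies in a given arc of length $\nu$. We claim that the $(\kappa,\sigma)$-covered points of a band have area at most $m\kappa$.

For every witness $H$ of a covered point of the band, let $S_H$ be the set of all points of the band that $H$ rejects. By (1), the whole band has heights in $[-\nu,t-2\omega+\nu]\subseteq[-w,t-\omega]$ above $H$. Hence $S_H$ has area at most $D(H,\xi)\le\kappa$. The sets $S_H$ contain all covered points of the band, and by (S1) only finitely many of them are distinct. Take a minimal subfamily with the same union. Each member has a point that lies in no other member, so by (S2) there are fewer than $m$ members. This proves the claim.

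Put $L=m/\nu=m^{13}$. For any plane $H$ with $a\cdot v=\sigma$, the points of the wall with heights in $(0,1]$ lie in $1/\nu$ bands. The $(\kappa,\sigma)$-covered points among them therefore have area at most $L\kappa$.

*Step 2: scores.* Let $g_e(H,\xi)$ be the fraction of thresholds for which $H$ is $\kappa$-light on the wall $\xi$. Let $f_e(p,\sigma)$ be the fraction for which $p$ is $(\kappa,\sigma)$-covered on its own wall. On a pair $(p,H)$ we evaluate these at $\xi=x\cdot e$ and $\sigma=a\cdot v$. An uncovered point has only a null set of witnesses, so by Fubini's theorem
$$g_e\le f_e\quad\text{almost everywhere on }B_{\rm low}. \tag{2}$$

Now fix $H$ and $\xi$, and integrate $(m+2)(g_e-f_e)$ over the points counted by $U=U(H,\xi)$. By Step 1, the threshold $\kappa$ contributes at least
$$U\cdot\mathbf 1[D\le\kappa]-\min(U,L\kappa).$$
Let $\kappa^*$ be the smallest threshold that is at least $D$, so that $\kappa^*\le2D+2^{-m}$. Larger thresholds contribute nonnegative amounts. The threshold $\kappa^*$ contributes at least $U-L\kappa^*$, and the smaller ones together contribute at least $-L\kappa^*$. The total is at least $U-4LD-2L2^{-m}$.

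We integrate over the nonempty walls, whose values of $\xi$ form an interval of length at most $\sqrt2$, and average over $H$. This gives
$$\int_{B_{\rm all}}(g_e-f_e)\,d\mu\ \ge\ \frac{M(t)-4LM(t-\omega)-3L2^{-m}}{m+2}\ \ge\ \frac{M(t)}{3m}. \tag{3}$$

Finally, define
$$f(p,a)=\mathbb E_e\,f_e(p,a\cdot v),\qquad g(H,x)=\mathbb E_e\,g_e(H,x\cdot e).$$
Both (2) and (3) hold for $f$ and $g$. Moreover, Lemma 1.3(b) applies to $f(p,\cdot)$ for each $p$, and to $g(H,\cdot)$ for each $H$.

*Step 3: rounding.* Let $\lambda=\rho^{10}$. Choose $x_0,a_0\in Q$ and $\theta\in[0,1]$ independently and uniformly. Keep the points with $f(p,a_0)<\theta$ and the planes with $g(H,x_0)>\theta$, and discard the rest. Then zoom into the $\lambda$-cells that contain $x_0$ and $a_0$. The new system has scale $\rho^{20}A$.

Given $x_0$ and $a_0$, a pair is kept with probability $(g(H,x_0)-f(p,a_0))_+$. Hence
$$\mathbb E\,M'(t)=\int_{B_{\rm all}}\mathbb E\,\big(g(H,x_0)-f(p,a_0)\big)_+\,d\mu ,$$
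where on the right $x_0$ and $a_0$ are uniform in the cells of $x$ and $a$. The same formula with $B_{\rm low}$ gives $\mathbb E\,M'(t-2\omega)$.

Replacing $x_0,a_0$ by $x,a$ changes either integral by at most
$$\int_{0<z\le1}\mathbb E\,\big(|g(H,x)-g(H,x_0)|+|f(p,a)-f(p,a_0)|\big)\,d\mu\le40\sqrt\lambda=40\rho^5 .$$
Here we integrated over all pairs with height in $(0,1]$ and used Lemma 1.3(b). By (2) and (3),
$$\mathbb E\big[M'(t)-\rho^{-3}M'(t-2\omega)\big]\ \ge\ \frac{M(t)}{3m}-80\rho^2\ \ge\ \frac{M(t)}R .$$
Fix an outcome for which the bracket is at least $M(t)/R$. Since $M'(t)\le1$, it satisfies both conclusions. □

### 2.3. A sharp boundary is impossible

We now carry out the construction with tangent planes. The rejected pairs may have density as low as $\rho$, so we must first find a cylinder on which they are well spread.

LEMMA 2.5. *No system of scale $A\ge\rho^{-20}$ has $M(t)\ge\rho$ and $M(t-2\nu)\le\rho^3$ for some $t\le1$.*

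PROOF. Suppose otherwise. Let $\delta(z)$ be the probability, over uniform $H$ and $x$, that $H$ rejects the point over $x$ at height $z$. Then $M(t)=\int_{-w}^t\delta(z)\,dz$. Since $\rho-\rho^3>2\nu\rho$, there is an $h\in(t-2\nu,t]$ with $\delta(h)\ge\rho$. By (S3), $h>0$.

Let $E_H\subseteq Q$ be the set of $x$ such that $H$ rejects the point over $x$ at height $h$. We put $E_H=\emptyset$ if the slope $a$ of $H$ is outside $Q$.

A *cylinder* of curvature $\gamma\ge0$ is specified by $e$, by $\sigma,\xi\in\mathbb R$ and by $\beta\in\mathbb T$. It consists of the planes and positions
$$H_r=\big(\sigma v+re,\ \beta-Ar\xi+A\gamma r^2/2\big),\qquad x(r,s)=(\xi-\gamma r)e+sv\qquad(r,s\in\mathbb R).$$
Let $p(r,s)$ be the point over $x(r,s)$ at height $h$ above $H_r$. Expanding the definitions gives
$$z\big(p(r',s'),H_r\big)=h-A\gamma(r-r')^2/2\pmod Y. \tag{4}$$

Call $(r,s)$ a *flag* if $x(r,s)\in E_{H_r}$. The flags with a given $r$ have total length
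$$\varphi_\gamma(r)=\mathcal R_e\mathbf 1_{E_{H_r}}(\xi-\gamma r)\le\sqrt2 .$$
We write $\langle\cdot\rangle=\mathbb E_e\mathbb E_\beta\iint\cdot\;d\sigma\,d\xi$ for integration over cylinders. For fixed $e$, the map $(\sigma,\xi,\beta,r,s)\mapsto(H_r,x(r,s))$ preserves measure. Therefore $\langle\int\varphi_\gamma(r)\,dr\rangle=\delta(h)$.

*Step 1: a range of slopes.* We begin with curvature zero. Let $N=m^5$. For $\eta\in\{1,N^{-1},N^{-2},\dots\}$, split $[-2,2)$ into intervals $I$ of length $\eta$, and put
$$G(\eta)=\frac1\eta\Big\langle\sum_I\Big(\int_I\varphi_0\Big)^2\Big\rangle .$$
For fixed $e$, the function $\varphi_0$ vanishes unless $|r|<2$ and each of $\sigma,\xi$ lies in a fixed interval of length $\sqrt2$. Cauchy–Schwarz gives $G(\eta)\ge\delta(h)^2/8\ge\rho^2/8$. Also $G(\eta)\le\langle\int\varphi_0^2\rangle\le2$.

Take the first $\eta=N^{-k}$ with $G(\eta/N)\le\sqrt N\,G(\eta)$. It exists and satisfies $N^{k/2}\rho^2/8\le2$. In particular $\eta\ge\rho^5$.

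Let $Z$ be the set of pairs $(r,r')$ that lie in a common interval $I$ of length $\eta$. Let $Z_{\rm near}\subseteq Z$ consist of those with $|r-r'|<\eta/N$. For $Z'\subseteq Z$, put
$$P_\gamma(Z')=\Big\langle\iint_{Z'}\varphi_\gamma(r)\varphi_\gamma(r')\,dr\,dr'\Big\rangle .$$
Let $\Gamma=P_0(Z)=\eta G(\eta)\ge\eta\rho^2/8$. The members of a near pair lie in equal or adjacent intervals of length $\eta/N$. Hence
$$P_0(Z_{\rm near})\le3(\eta/N)\,G(\eta/N)\le3N^{-1/2}\Gamma .$$

*Step 2: bending the cylinders.* Set $\gamma=2w/(A\eta^2)$. For fixed $r,r'$, make the measure-preserving substitution
$$\xi\to\xi+\gamma(r+r')/2,\qquad\beta\to\beta+A\gamma rr'/2 .$$
It turns $H_r$ and $H_{r'}$ into the corresponding planes of the cylinder of curvature zero. The arguments of the two Radon transforms become $\xi\pm\gamma(r'-r)/2$.

Thus $P_\gamma$ differs from $P_0$ only by these two shifts. We undo them one at a time, bounding the other factor by $\sqrt2$. With $\ell=r'-r$, this gives
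$$|P_\gamma(Z')-P_0(Z')|\le2\sqrt2\int_{-\eta}^{\eta}\mathbb E_H\mathbb E_e\int\big|\mathcal R_e\mathbf 1_{E_H}(\xi+\gamma\ell/2)-\mathcal R_e\mathbf 1_{E_H}(\xi)\big|\,d\xi\,d\ell .$$
The shifts have size at most $w/(A\eta)\le\rho^{15}$. By Lemma 1.3(a), the right side is at most $23\eta\rho^7\le\rho\Gamma$. Consequently
$$P_\gamma(Z)\ge\Gamma/2,\qquad P_\gamma(Z_{\rm near})\le4N^{-1/2}\Gamma. \tag{5}$$

*Step 3: finding the identity matrix.* The quantity $P_\gamma(Z)$ is the measure of the ordered pairs of flags $(r,s),(r',s')$ that share a cylinder and an interval $I$. Call such a pair a *conflict* if $H_r$ rejects $p(r',s')$. The near conflicts are bounded by (5).

For the other conflicts, $\ell=r'-r$ satisfies $\eta/N\le|\ell|\le\eta$. By (4), the relevant height is $z(\ell)=h-w\ell^2/\eta^2$. It lies in $[-w,t-2\nu]$, because $0<h\le t$ and $w/N^2\ge2\nu$.

For fixed $e$ and $\ell$, the map $(\sigma,\xi,\beta,r,s')\mapsto(H_r,x(r+\ell,s'))$ preserves measure. The remaining variable $s$ contributes a factor of at most $\sqrt2$. Since $|z'(\ell)|\ge2w/(N\eta)$, these conflicts have measure at most
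$$\sqrt2\int_{\eta/N\le|\ell|\le\eta}\delta(z(\ell))\,d\ell\ \le\ \frac{\sqrt2N\eta}{w}\,M(t-2\nu)\ \le\ 2m^6\eta\rho^3\ \le\ N^{-1/2}\Gamma .$$

Altogether, conflicts form at most a $10N^{-1/2}<m^{-2}$ fraction of $P_\gamma(Z)$. So there are a cylinder and an interval whose flags have positive measure, and in which two independent uniform flags conflict with probability less than $m^{-2}$.

Draw $m$ independent flags $(r_i,s_i)$ there. With positive probability, no ordered pair with distinct indices is a conflict. Then $H_{r_i}$ rejects $p(r_j,s_j)$ exactly when $i=j$, contradicting (S2). □

### 2.4. The hard distribution

Let $J=12\log m$ and $A=\rho^{-20(J+2)}=2^{O(\log^3m)}$. We combine the last two lemmas.

LEMMA 2.6. *Every system of scale $A$ has $M(1)<1/R$.*

PROOF. Suppose that $M(1)\ge1/R$. For $i=0,\dots,J$ we construct a system of scale $\rho^{20i}A$, with mass $M_i$, and a height $t_i\le1$ such that
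$$M_i(t_i)\ge R^{-4i-1},\qquad M_i(t_i-2^{-i})\le M_i(t_i)/R .$$
For $i=0$, take the given system and $t_0=1$.

For every $i\le J$ we have $2^{-i}\ge\nu$ and $R^{-4i-2}\ge\rho$. So Lemma 2.4 applies to the $i$th system, and gives a system with
$$M_{i+1}(t_i)\ge R^{-4i-2},\qquad M_{i+1}(t_i-2\cdot2^{-i})\le\rho^3\le M_{i+1}(t_i)/R^4 . \tag{6}$$
Descend from $t_i$ to $t_i-2\cdot2^{-i}$ in four steps of length $2^{-i-1}$. In some step, $M_{i+1}$ drops by a factor of at least $R$. Let $t_{i+1}$ be the upper end of the first such step. Then $M_{i+1}(t_{i+1})\ge R^{-4i-5}$, which completes the induction.

For $i=J$, the system in (6) has scale $\rho^{-20}$, and $2^{-J}=\nu$. This contradicts Lemma 2.5. □

PROOF OF THEOREM 2.2. Take $Y=8A$. We work with the integer points of $[-10mA,10mA]^3$. For a suitable $C$, a translation places them in $[\Delta]^3$.

Round a point $p=(x,y)$, with $0\le y<Y$, to
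$$\hat p=(\lfloor mAx_1\rfloor,\lfloor mAx_2\rfloor,\lfloor my\rfloor).$$
Call a plane $H=(a,b)$ *central* if $1\le b\le4A+1$. Half of all planes are central. For such a plane, put
$$Z_H(X)=X_3-mb-a_1X_1-a_2X_2 .$$
Heights in $[-w,1]$ above a central plane do not wrap around $\mathbb T$. For these heights,
$$m\,z(p,H)-1<Z_H(\hat p)<m\,z(p,H)+2. \tag{7}$$

Choose a central plane $H$, a position $x\in Q$ and a height in $[1/2,1]$, independently and uniformly. Let $p$ be the resulting point, and define the triple as follows.

- The point $q$ is $\hat p$.
- The set $T=T_H$ consists of all $X\in\{0,\dots,mA-1\}^2\times\mathbb Z$ with $|Z_H(X)|\le2$.
- The set $K$ has one integer point with $|Z_H|\le1$ over each of the four positions $(\pm mA,\pm mA)$.

*Property (i).* By (7), $Z_H(q)>m/2-1$. The three sets are therefore disjoint. The gradient of $Z_H$ has norm at least one, so $W(T\cup K)\le4$.

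For the lower bound, let $u$ be a unit vector, and assume by symmetry that $u_3\ge0$. Up to an additive constant,
$$u\cdot X=u_3Z_H(X)+u'\cdot(X_1,X_2),\qquad u'=(u_1,u_2)+u_3a .$$
Put $\Lambda=mA\|u'\|_1$. The right side is at least $\Lambda-u_3$ at one point of $K$, and at most $-\Lambda+u_3$ at another. At $q$ it is at least $u_3(m/2-1)-\Lambda$. Hence
$$W_u(K\cup\{q\})\ge\max\{2\Lambda-2,\ u_3(m/2-2)\}.$$
If $u_3\ge1/4$, the second term is at least $m/9$. Otherwise $\|u'\|_1\ge3/4-2u_3\ge1/4$, and the first term is at least $m/9$.

*Property (ii).* Let $F_H$ be the intersection of all members of $\mathcal F$ that contain $T_H$, or the whole grid if there are none. Let $H$ reject $p$ when $H$ is central and $\hat p\notin F_H$.

This defines a system of scale $A$. Property (S1) holds because $\hat p$ and $T_H$ take finitely many values. Property (S3) follows from (7). If (S2) failed, then for each $i$ some member of $\mathcal F$ would contain $F_{H_i}$ and miss $\hat p_i$, and $\mathcal F$ would have breadth at least $m$.

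The probability in (ii) is at most $4M(1)$, which is less than $1/m$ by Lemma 2.6. □

### 2.5. Lower bounds in the three models

PROOF OF THEOREM 2.1. Let $m$ be the largest power of two with $2^{C\log^3m}\le\Delta$. For a small enough $c$, we have $s_\Delta\le m/40$.

Draw $(T,K,q)$ from Theorem 2.2, and draw an independent uniform bit $\iota$. In each model, the support of the final input consists of $K$, some subset of $T$, and also $q$ if $\iota=1$. A correct answer is at most $4\alpha\le m/10$ if $\iota=0$, and at least $m/9$ if $\iota=1$. Thus the algorithm determines $\iota$ with probability at least $2/3$.

*(a) XOR streams.* We follow the Fourier argument of [Hosseini et al. 2019]. Let $n=\Delta^3$, and identify sets with vectors in $\mathbb F_2^n$. Let $S$ consist of $K$, a uniformly random subset of $T$, and $q$ if $\iota=1$. The stream lists $3n$ independent uniform sets $X_1,\dots,X_{3n}$, and then the set $S+X$, where $X=\sum_iX_i$. Its length is at most $4n^2$, and its final set is $S$.

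Suppose the algorithm uses $s$ bits. Fix its random bits so that it succeeds with probability at least $2/3$ on this distribution. Consider the sequence of its states after each of the first $3n$ blocks. Sequences of probability less than $2^{-3n(s+1)}$ have total probability at most $2^{-3n}$. So we can condition on a sequence of probability at least $2^{-3n(s+1)}$ for which the success probability is at least $0.66$.

After this conditioning, the $X_i$ are independent and uniform on sets $\mathcal A_i$ with
$$\sum_i(n-\log|\mathcal A_i|)\le3n(s+1).$$
They remain independent of $(T,K,q,\iota,S)$, and the output is a function of $S+X$.

For $\chi\in\mathbb F_2^n$, let $b_i(\chi)=\mathbb E(-1)^{\chi\cdot X_i}$. Call $\chi$ *heavy* if $\sum_ib_i(\chi)^2\ge3n/2$. Let $\chi_1,\dots,\chi_k$ be a maximal independent set of heavy vectors. A bit of bias $b$ has entropy at most $1-b^2/2$. Extending the $\chi_j$ to a basis and using subadditivity of entropy, we get
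$$n-\log|\mathcal A_i|\ge\tfrac12\sum_jb_i(\chi_j)^2 .$$
Summing over $i$ gives $k\le4(s+1)$.

If $\chi$ is not heavy, then $\prod_ib_i(\chi)^2\le2^{-3n}$ by the AM–GM inequality. Let $V$ be any set orthogonal to $\chi_1,\dots,\chi_k$. The distributions of $X$ and $X+V$ have the same Fourier coefficients at all heavy vectors. By Cauchy–Schwarz and Parseval's identity, their statistical distance is at most $(2^n2^{-3n})^{1/2}=2^{-n}$.

Map each grid point $p$ to $\phi(p)=(\chi_1(p),\dots,\chi_k(p))\in\mathbb F_2^k$, and suppose that $k<m$. Apply Theorem 2.2 to the preimages of subspaces. With probability at least $1-1/m$, the vector $\phi(q)$ lies in the span of $\phi(T)$. In that case, some $V=T'\cup\{q\}$ with $T'\subseteq T$ is orthogonal to all the $\chi_j$.

Adding $V$ turns the distribution of $S$ for $\iota=0$ into its distribution for $\iota=1$. So the two distributions of $S+X$ are within distance $2^{-n}$. The success probability is then at most $1/2+1/m+2^{-n}<0.66$, a contradiction. Hence $s\ge m/4-1\ge s_\Delta$.

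*(b) Integer linear sketches.* As in [Khanna et al. 2025], we give $q$ a highly divisible multiplicity. Suppose that $k<m$, and let $\phi(p)$ be the column of $\Phi$ indexed by $p$. By Theorem 2.2, with probability at least $1-1/m$ the column $\phi(q)$ lies in the rational span of $\phi(T)$.

Choose a large factorial $N_1$, and then a large integer $N_2$, depending only on the distribution of $(\Phi,T,q)$. With probability at least $0.99-1/m$, there is then an integer vector $g$ supported on $T$ such that
$$\Phi g=N_1\phi(q),\qquad\|g\|_1\le N_2/100 .$$

Give each point of $K$ multiplicity one, and give $q$ multiplicity $\iota N_1$. Give the points of $T$ independent uniform multiplicities in $\{0,\dots,N_2-1\}$. When $g$ exists, changing $\iota$ from $0$ to $1$ has the same effect on the sketch as shifting the multiplicities on $T$ by $g$. That shift changes their distribution by at most $\|g\|_1/N_2\le0.01$. The success probability is at most $0.52+1/m$, a contradiction.

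*(c) Duplicate-insensitive summaries.* Fix the random bits, and let $\mathrm{sk}(S)$ be the $s$-bit state for the set $S$. Equal states remain equal when the same points are inserted. Define
$$\mathrm{cl}(S)=\{p:\ \mathrm{sk}(S\cup\{p\})=\mathrm{sk}(S)\}\supseteq S .$$
Inserting points one at a time shows that $\mathrm{sk}(S\cup P)=\mathrm{sk}(S)$ for every $P\subseteq\mathrm{cl}(S)$.

We claim that the sets $\mathrm{cl}(S)$ form a family of breadth at most $s$. Suppose that $p_j\notin\mathrm{cl}(S_i)$ exactly when $i=j$, for $i,j\le k$. Let $P,P'\subseteq\{p_1,\dots,p_k\}$ with $p_i\in P\setminus P'$. Then
$$\mathrm{sk}(S_i\cup P)=\mathrm{sk}(S_i\cup\{p_i\})\ne\mathrm{sk}(S_i)=\mathrm{sk}(S_i\cup P'),$$
so $\mathrm{sk}(P)\ne\mathrm{sk}(P')$. There are thus at least $2^k$ states, which proves the claim.

If $s<m$, Theorem 2.2 gives $q\in\mathrm{cl}(T)$ with probability at least $1-1/m$. In that case $T\cup K$ and $T\cup K\cup\{q\}$ have the same state. On these two inputs the success probability is at most $1/2+1/m$, a contradiction. □

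### 2.6. An upper bound in the plane

We finally show that Theorem 2.1(c) fails in the plane. We replace lines by digital lines that are rounded separately at every binary scale. Related roundings with logarithmic error appear in the discrete Radon transform of [Brady 1998] and in the consistent digital segments of [Christ et al. 2012]. We bound only the space of the summary, and make no claim about its running time.

THEOREM 2.7. *For $0<\epsilon\le1$ and $\Delta\ge2$, there is a deterministic duplicate-insensitive summary of $O(\epsilon^{-1}\log^3\Delta)$ bits that gives a $(1+\epsilon)$-approximation of the width in $[\Delta]^2$. The summaries of any two sets determine the summary of their union.*

PROOF. We may assume $\epsilon\ge\Delta^{-2}$, since otherwise we can store the whole set. Let $L=10\lceil\log(2\Delta)\rceil$, and let $D$ be the power of two in $(\Delta,2\Delta]$.

For a *level* $i\in\{0,\dots,L-2\}$, give a grid point $(x,y)$ the coordinates $x'=x/D$ and $y'=2^i(x+y)/D$. For an integer $k$ with binary expansion $\sum_{j<L}k_j2^j$, define
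$$\psi_k(x,y)=\lfloor y'\rfloor-\sum_{j<L}k_j\lfloor2^jx'\rfloor .$$
For every real $k'\in[k,k+1)$,
$$-1<\psi_k(x,y)-(y'-k'x')<L+1. \tag{8}$$
A *digital slab* of slope $k$ is the preimage under $\psi_k$ of an interval of length at most $10L/\epsilon$.

Let $\mathcal F$ consist of the digital slabs of all levels, their images under exchanging $x$ and $y$, all lines, and the whole grid. Let $\mathrm{cl}(S)$ be the intersection of the members of $\mathcal F$ that contain $S$. The summary of $S$ is a name for $\mathrm{cl}(S)$. It supports unions, and hence insertions, because $\mathrm{cl}(S\cup S')=\mathrm{cl}(\mathrm{cl}(S)\cup\mathrm{cl}(S'))$. The answer is $W(\mathrm{cl}(S))$.

*Accuracy.* If $S$ is collinear, so is $\mathrm{cl}(S)$. Otherwise $S$ contains a triangle of area at least $1/2$, and so $W(S)\ge1/(2\Delta)$. By symmetry, assume that the optimal direction is parallel to $(-a,1)$ with $|a|\le1$. The range of $y-ax$ over $S$ then has length between $1/(2\Delta)$ and $2\Delta$.

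With $k'=2^i(a+1)$, we have $y'-k'x'=2^i(y-ax)/D$. Choose the level so that the range of this function over $S$ has length $\ell\in[4L/\epsilon,8L/\epsilon)$. By (8), $S$ lies in a digital slab defined by an interval of length at most $\ell+2L$. By (8) again, the range of $y'-k'x'$ over that slab has length at most $\ell+4L\le(1+\epsilon)\ell$. Hence $W(S)\le W(\mathrm{cl}(S))\le(1+\epsilon)W(S)$.

*Breadth.* Consider points $p_1,\dots,p_r$ and digital slabs $F_1,\dots,F_r$ of one level, as in Definition 1.2. The preimages of intervals under a single real-valued function have breadth at most two. So $r\le2$ if all the points have the same $x'$.

Otherwise, let $p_1$ and $p_2$ have the extreme values of $x'$, at distance $g>0$. Every $F_l$ with $l\ge3$ contains both. By (8), the slopes $k^{(l)}$ of these slabs lie in an interval of length $24L/(\epsilon g)$. Choose the integer $h\ge0$ with $g\le2^{-h}<2g$, and group the indices $l\ge3$ by the pair
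$$\big(\lfloor2^hx'(p_l)\rfloor,\ \lfloor k^{(l)}/2^h\rfloor\big).$$
There are $O(L/\epsilon)$ groups.

Within a group, the terms of $\psi_{k^{(l)}}$ with $j\ge h$ do not depend on $l$, and the terms with $j<h$ are constant on the points of the group. On these points, the slabs of the group are therefore preimages of intervals under a single function. Each group has at most two members, so $r=O(L/\epsilon)$.

Lines have breadth at most three, and breadth is subadditive under unions of families. Thus $\mathcal F$ has breadth $O(L^2/\epsilon)$.

*Size.* Take a minimal $P\subseteq S$ with $\mathrm{cl}(P)=\mathrm{cl}(S)$. Each point of $P$ is missed by some member of $\mathcal F$ that contains the rest of $P$. So $|P|$ is at most the breadth. The number of possible closures is at most $(\Delta^2+1)^{O(L^2/\epsilon)}$, and each can be named with $O(\epsilon^{-1}\log^3\Delta)$ bits. □
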